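# Gradient Equilibrium is Achievable at the Optimal Rate in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient equilibrium (GEQ) asks an online learner to drive the average of the observed gradients to zero. Relabeling the decisions changes neither this goal nor Blackwell's condition, which characterizes when it can be met. The standard GEQ algorithms, however, depend on the labeling, and an arbitrarily small rotation can make them fail. We ask whether the learner needs to know the right coordinates.

We show that it does not. Suppose decisions pass through an unknown bi-Lipschitz map, or even a discontinuous quasi-isometry, whose outputs are never observed. A single deterministic algorithm still attains the optimal rate $O(T^{-1/2})$ on restorative vector fields, in every dimension and without logarithmic factors. For bi-Lipschitz maps, the fast rate $O(T^{-1})$ under positive curvature can also be attained. The constants must be exponential in the dimension. In contrast, a mere unknown rotation forces error $\Omega(T^{-2/(d-1)})$ for approaching any convex body in $\mathbb R^d$. Thus GEQ and Blackwell approachability, which are equivalent in known coordinates, have different rates in unknown ones.

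## 1 Introduction

Many online learning guarantees rest on the same one-step argument. The learner finds the direction in which its accumulated error points, then takes an action that cannot push the error further in that direction. Blackwell (1956) isolated this argument, and the map from directions to actions is now called a halfspace oracle.

A recent example is *gradient equilibrium* (GEQ), due to Angelopoulos et al. (2025). The learner picks $\theta_t\in\mathbb R^d$, an adversary picks a vector field $g_t$, and the goal is
$$
\Big\|\frac1T\sum_{t=1}^T g_t(\theta_t)\Big\|\to0 .
$$
Online gradient descent (OGD) attains the rate $T^{-1/2}$ if the fields are bounded and *restorative*, meaning that $\langle\theta,g_t(\theta)\rangle\ge0$ for large $\theta$. Lee et al. (2026) proved that GEQ is equivalent to Blackwell approachability (BA). In one direction, restorativity makes a rescaling of the identity a halfspace oracle. In the other, composing a payoff with its halfspace oracle produces a restorative field.

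Their reductions thus exhibit the halfspace oracle as a change of coordinates. **Does the learner have to know this change of coordinates?** Suppose it sets a control $\theta_t$, an unknown map deploys the parameter $\psi(\theta_t)$, and only $g_t(\psi(\theta_t))$ is reported. An example is debiasing a black-box system from its residuals, using knobs that interact in an unknown way. There are three reasons to expect a slow rate.

- **Existing algorithms fail.** OGD can have constant error when $\psi$ is an arbitrarily small rotation (Remark 1).
- **The unknown is nonparametric.** Learning a Lipschitz map to accuracy $\delta$ takes order $\delta^{-d}$ exact evaluations, and the learner receives none.
- **The adversary controls the information.** Each round reveals only a halfspace containing $\psi(\theta_t)$. The adversary can leave entire directions unexamined for as long as it likes.

**Contributions.** We show that none of these obstacles changes the exponent.

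- **Optimal rates for GEQ.** In Section 3, we obtain error $O(T^{-1/2})$ under any unknown quasi-isometry (Theorem 1 and Corollary 2). We also obtain $O(T^{-1})$ under positive curvature and any unknown bi-Lipschitz map (Theorem 3).
- **Halfspace tracking.** Both results are reductions to a new primitive, constructed in Section 4. It follows a moving target through $\psi$ using only halfspace feedback, and its total violation is proportional to the target's path length (Theorem 8).
- **Lower bounds.** In Section 5, we show that the constant must be exponential in $d$ (Theorem 10). We also show that the exponent itself deteriorates if the target point is replaced by any convex body (Theorem 11). For linear $\psi$, Appendix A reduces the overhead for GEQ to a polynomial lower-order term.

**Technical overview.** Let $y_t$ be the point that OGD would like to deploy. We cannot ensure that $\psi(\theta_t)$ is near $y_t$. It suffices, however, that the revealed halfspaces nearly contain $y_t$ on average.

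Our algorithm maintains a ball that contains a preimage of $y_t$ and tries to halve its radius. If the feedback does not justify halving, then a second map, quite different from $\psi$, is also consistent with the feedback. Halfspaces are convex, so every pointwise mixture of the two maps is consistent too. A suitable mixture cancels one coordinate of the error exactly, leaving a problem of the same type in one dimension fewer. The algorithm runs a bounded list of these smaller problems recursively. Either one of them continues to have low cost, or all of them exceed their budgets, which proves that the radius can be halved.

### 1.1 Related work

**Gradient equilibrium.** Angelopoulos et al. (2025) proved the $T^{-1/2}$ and $T^{-1}$ rates in known coordinates, and Section 3 reuses their squared-norm analysis. Romano et al. (2026) extended these rates to momentum methods. Lee et al. (2026) asked for other conditions under which GEQ is tractable. Zhang et al. (2026) characterized constrained GEQ when the payoff function is known. None of these works treats unknown coordinates.

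**Unknown games.** Mannor et al. (2014) obtained the rate $T^{-1/4}$ for approachability in unknown games. Marinov et al. (2026) obtained $T^{-1/3}$ when the adversary's action set is unknown, and $T^{-1/2}$ in some low-dimensional cases. Their models are incomparable to ours: payoffs are linear in the action, and the whole payoff function is revealed after each round.

**Hidden parametrizations.** Ghai et al. (2022) and Barakat et al. (2026) study regret for losses that become convex after a smooth reparametrization. Cassel et al. (2022) treat an unknown linear map whose outputs are observed with noise. Unknown control directions are a classical topic in adaptive control (Nussbaum, 1983; Mårtensson, 1985). From that literature we borrow the idea of running a candidate until its guarantee is falsified (Safonov and Tsao, 1997).

**Search with halfspace feedback.** If $\psi$ is a translation and the target is fixed, our tracking problem is a variant, with observed cut depths, of the cutting-plane game of Gollapudi et al. (2021). Cai et al. (2026) and Gupta et al. (2026) give recent bounds in that line of work. Predicting a Lipschitz function from binary feedback at adversarial inputs has a dimension-dependent exponent (Mao et al., 2018).

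## 2 Models and Preliminaries

**Notation.** Vector norms are Euclidean, $B(o,r)$ is a closed ball, and $c_+=\max\{c,0\}$. A $\delta$-net of a set is a subset that comes within $\delta$ of all its points. The players are the Learner and Nature, and Nature sees the current decision before responding. The label "Proposition" is reserved for prior results.

### 2.1 Gradient Equilibrium in Unknown Coordinates

**Definition 1 (Regular map).** A map $\psi$ from $\mathbb R^p$ to a Euclidean space $V$ *covers $V$ with slack $\xi\ge0$* if, for all $\theta\in\mathbb R^p$ and $x\in V$, some $\theta'$ satisfies
$$
\|\theta'-\theta\|\le\|x-\psi(\theta)\|\quad\text{and}\quad\|\psi(\theta')-x\|\le\xi .
$$
For $\kappa\ge1$, a map $\psi:\mathbb R^p\to\mathbb R^d$ is *$(\kappa,\xi)$-regular* if it covers $\mathbb R^d$ with slack $\xi$ and $\|\psi(\theta)-\psi(\theta')\|\le\kappa\|\theta-\theta'\|+\xi$ for all $\theta,\theta'$.

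The basic example, with $\xi=0$, is a bijection of $\mathbb R^d$ such that
$$
\|\theta-\theta'\|\le\|\psi(\theta)-\psi(\theta')\|\le\kappa\|\theta-\theta'\|. \tag{1}
$$
Taking $p>d$ allows redundant controls, and taking $\xi>0$ allows rounding and other discontinuities.

In round $t$, the Learner picks $\theta_t\in\mathbb R^p$ and Nature picks a field $g_t:\mathbb R^d\to\mathbb R^d$. The Learner observes only $v_t=g_t(\psi(\theta_t))$. We write $G_t=v_1+\dots+v_t$, with $G_0=0$. The GEQ error is $\|G_T\|/T$.

**Assumption 1.** The map $\psi$ is $(\kappa,\xi)$-regular. Every field satisfies $\|g_t(x)\|\le L$ for all $x$, and $\langle x,g_t(x)\rangle\ge0$ whenever $\|x\|\ge h$. The Learner knows $\kappa$, $\xi$, $L>0$, and a positive number $H\ge\max\{h,\xi,\|\psi(0)\|\}$.

Corollary 2 removes the need to know these constants.

*Remark 1.* Let $R_\alpha$ be the planar rotation by $\alpha\in(0,\pi/2)$. Take $\psi=R_\alpha$ and the restorative field $g(x)=R_{\pi/2}x/\|x\|$, with $g(0)$ any unit vector. If $\theta_t$ is a positive multiple of $-G_{t-1}$, then $\langle v_t,G_{t-1}\rangle=\|G_{t-1}\|\sin\alpha$, so $\|G_t\|\ge\|G_{t-1}\|+\sin\alpha$. Hence OGD from the origin has error at least $\sin\alpha$ at all times. The same holds for the reduction of Lee et al. (2026) run with Blackwell's algorithm.

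### 2.2 Halfspace Tracking

**Definition 2 (Halfspace tracking).** In round $t$, the Learner is shown a target $y_t\in\mathbb R^d$ and plays $\theta_t$. Nature then reveals a pair $(w_t,b_t)\in\mathbb R^d\times\mathbb R$ with
$$
\|w_t\|\le1\quad\text{and}\quad\langle w_t,\psi(\theta_t)\rangle\ge b_t .
$$
The Learner incurs the *violation* $(b_t-\langle w_t,y_t\rangle)_+$. Targets and pairs may be chosen adaptively.

**Definition 3 (Tracking oracle).** A tracking oracle with constant $K\ge1$ is a deterministic strategy that takes $\kappa$, $\xi$ and $r>0$ as inputs. For every $(\kappa,\xi)$-regular $\psi$ with $\|\psi(0)-y_1\|\le r$, and every $T$, it guarantees
$$
\sum_{t=1}^T(b_t-\langle w_t,y_t\rangle)_+\le K\Big(r+\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|+\xi T\Big). \tag{2}
$$

Theorem 8 constructs an oracle whose constant depends only on $p$, $d$ and $\kappa$. When $p=d$, it is $K=(2d\kappa)^{O(d^2)}$. The construction uses one classical result.

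**Proposition 1 (Kirszbraun, 1934).** A Lipschitz map from a subset of one Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.

## 3 Reducing GEQ to Halfspace Tracking

In this section, we give the iterates of OGD to a tracking oracle as targets. Throughout, $K$ is the constant of Theorem 8.

### 3.1 Restorative Fields

**Theorem 1.** Under Assumption 1, there is a deterministic strategy such that, for all $T\ge1$,
$$
\Big\|\frac1T\sum_{t=1}^Tg_t(\psi(\theta_t))\Big\|\le L\sqrt{\frac{4K+3}{T}} .
$$

*Proof of Theorem 1.* Run the oracle with $r=H$ and
$$
y_t=-\frac HL\,G_{t-1},\qquad w_t=\frac{v_t}L,\qquad b_t=-H .
$$
The pair is valid by restorativity if $\|\psi(\theta_t)\|\ge H$, and by Cauchy–Schwarz otherwise. The target moves by at most $H$ per round and $\xi\le H$. So (2) gives
$$
\sum_{t=1}^T\Big(-H+\frac H{L^2}\langle v_t,G_{t-1}\rangle\Big)\le2KHT .
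$$
Therefore
$$
\|G_T\|^2=\sum_{t=1}^T\big(\|v_t\|^2+2\langle v_t,G_{t-1}\rangle\big)\le(4K+3)L^2T.\qquad\square
$$

For $d\ge2$, the exponent is optimal even when $\psi$ is the identity. Nature can take a field of norm $L$ orthogonal to $x$ and multiply it by independent random signs. Then $\mathbb E\|G_T\|^2=L^2T$ for every Learner.

A map $\psi:\mathbb R^d\to\mathbb R^d$ is a *quasi-isometry* if there are $a\ge1$ and $C\ge0$ such that every point is within $C$ of a point of the image, and
$$
a^{-1}\|\theta-\theta'\|-C\le\|\psi(\theta)-\psi(\theta')\|\le a\|\theta-\theta'\|+C .
$$

**Corollary 2.** For each $d$, a single deterministic strategy has GEQ error $O(T^{-1/2})$ for every quasi-isometry $\psi$ and all fields satisfying the conditions in Assumption 1. The strategy takes no parameters. The implied constant depends only on $d,a,C,\|\psi(0)\|,L,h$.

*Proof of Corollary 2.* We first check that for $j\ge a$, the map $\psi_j(\theta)=\psi(j\theta)$ is $(aj,4ajC)$-regular. Given $\theta$ and $x$, choose $\theta''$ with $\|\psi_j(\theta'')-x\|\le C$. Then $\|\theta''-\theta\|\le\|x-\psi_j(\theta)\|+2C$. Moving $\theta''$ toward $\theta$ by at most $2C$ gives the required $\theta'$, with slack at most $2C+2ajC\le4ajC$.

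Now play in stages $j=1,2,\dots$. Stage $j$ runs Theorem 1 afresh for $\psi_j$, guessing the norm bound $j$ and $\kappa=\xi=H=j^2$. It ends once an observed vector has norm above $j$, or once the stage violates the bound of Theorem 1.

All the guesses are valid at some stage $j^*$ determined by the listed constants, so no later stage is reached. The vectors of stage $j$ sum to norm at most $j\sqrt{(4K_j+3)T}+L$, where $K_j$ is the oracle constant for that stage. Summing over $j\le j^*$ completes the proof. $\square$

### 3.2 Positive Curvature

**Theorem 3.** Suppose Assumption 1 holds and $\psi$ is a bijection satisfying (1). Suppose also that $\langle x,g_t(x)\rangle\ge\phi$ whenever $\|x\|\ge h$, for a known $\phi>0$. Then there is a deterministic strategy such that, for all $T\ge1$,
$$
\Big\|\frac1T\sum_{t=1}^Tg_t(\psi(\theta_t))\Big\|\le\frac{12\,\kappa KHL^2}{\phi\,T}.
$$

*Proof of Theorem 3.* Set $\eta=\phi/(2KL^2)$ and $y_t=-\eta G_{t-1}$. Since $\phi\le LH$, the target moves by at most $\eta L\le H/(2K)$ per round. An *excursion* is a maximal run of rounds with $\|y_t\|>4\kappa H$. Outside excursions, play $0$. At the first round $s$ of an excursion we have $\|y_s\|\le5\kappa H$, and we start a fresh oracle with $r=6\kappa H$ and $\xi=0$.

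Suppose the oracle proposes $\theta$ for the target $y_t$. There are two cases.

- If $\|\theta\|\ge2H$, then $\|\psi(\theta)\|\ge H$. We play $\theta$ and return the valid pair $(v_t/L,\ \phi/L)$.
- Otherwise $\|\psi(\theta)\|\le3\kappa H$. Without playing, we return the valid pair $(-y_t/\|y_t\|,\ -3\kappa H)$ and present the same target again.

A simulated round has violation above $\kappa H$ and adds no path length. By (2), only finitely many can occur in succession.

After $n$ real rounds of the excursion, (2) gives
$$
\sum_{t=s}^{s+n-1}(\phi-\langle v_t,y_t\rangle)\le KL(r+\eta Ln).
$$
Expanding $y_{t+1}=y_t-\eta v_t$, we obtain
$$
\|y_{s+n}\|^2\le\|y_s\|^2+2\eta KLr+n\eta\big((2K+1)\eta L^2-2\phi\big)\le25\kappa^2H^2+6\kappa H^2 .
$$
Hence $\eta\|G_T\|=\|y_{T+1}\|\le6\kappa H$ for every $T$. $\square$

## 4 Constructing a Tracking Oracle

### 4.1 Warmup: One Dimension

Suppose $p=d=1$, $\psi$ satisfies (1), and the target is fixed. A positive violation reveals on which side of the target $\psi(\theta_t)$ lies. Given an interval of length $r$ containing the solution, the Learner plays each point of a grid of bounded size until a positive violation occurs there. If Nature stalls, the Learner pays nothing. Otherwise it pays $O(\kappa r)$ in total and halves the interval.

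In higher dimensions, one violation need not reveal where $\psi(\theta_t)$ lies relative to the target. We will replace "play a grid point" by "run a tracker of one dimension fewer near a grid point."

### 4.2 A Recursive Tracker

Fix the constants
$$
\Lambda=4\kappa,\qquad\epsilon=\frac1{500\,d\Lambda^2},\qquad\beta=\epsilon^2,\qquad N=\Big(\frac7\beta\Big)^{p+d},\qquad M=\frac{7\Lambda N}\beta .
$$

The recursion concerns the following game, played in a subspace $V\subseteq\mathbb R^d$ of dimension $k$. In round $t$, the Learner sees a *clock* value $\tau_t$ and plays $\theta_t\in\mathbb R^p$. It then receives a *label* $(w_t,c_t)\in V\times\mathbb R$ with $\|w_t\|\le1$, and pays $(c_t)_+$. The clock satisfies $\tau_{t+1}-\tau_t\ge\zeta$ for a fixed $\zeta\ge0$.

Let $J$ be an interval of rounds. Lipschitz constants on $\mathbb R^p\times J$ refer to the Euclidean distance between the points $(\theta,\tau_t)$. A map $F:\mathbb R^p\times J\to V$ is *consistent* if
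$$
\langle w_t,F(\theta_t,t)\rangle\ge c_t\quad\text{for all }t\in J .
$$
The example to keep in mind is $F(\theta,t)=\psi(\theta)-y_t$.

**Definition 4 (Admissible map).** A map $\Phi:\mathbb R^p\times J\to V$ is *admissible* if $\Phi=\Psi+W$ for $V$-valued maps such that:

- $\Psi$ is $(\Lambda-1)$-Lipschitz, and each $\Psi(\cdot,t)$ covers $V$ with slack $\zeta/4$;
- $W$ is $\frac{d-k}{4d}$-Lipschitz.

In particular, admissible maps are $\Lambda$-Lipschitz. The next lemma is the Lyusternik–Graves iteration (see Dmitruk et al., 1980), adapted to allow slack.

**Lemma 4.** Let $\Phi$ be admissible. For all $\theta$, $t$ and $x\in V$, there is $\theta'$ with $\|\Phi(\theta',t)-x\|\le\zeta$ and $\|\theta'-\theta\|\le2\|\Phi(\theta,t)-x\|$.

*Proof of Lemma 4.* Suppress $t$. Put $\theta^0=\theta$ and $\delta_j=\|\Phi(\theta^j)-x\|$. While $\delta_j>\zeta$, apply the covering property of $\Psi$ at $\theta^j$ with target $x-W(\theta^j)$. This gives $\theta^{j+1}$ with
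$$
\|\theta^{j+1}-\theta^j\|\le\delta_j\quad\text{and}\quad\delta_{j+1}\le\zeta/4+\delta_j/4\le\delta_j/2 .
$$
The total movement is at most $2\delta_0$. Take the last iterate, or the limit if there is no last iterate. $\square$

> **Algorithm 1:** $\mathrm{Track}(V,o,r)$
>
> If $V=\{0\}$, always play $o$. Otherwise, play in *phases*. A phase with first round $s$, center $o$ and radius $r$ proceeds as follows.
>
> 1. Choose a $\beta r$-net $Z$ of $B(o,3r)$ and an $\epsilon$-net $U$ of the unit sphere of $V$, with $|Z||U|\le N$. Put $r'=70\Lambda\beta r$.
> 2. For each $(z,u)\in Z\times U$ in turn, run a *test*. The test plays according to a fresh copy of $\mathrm{Track}(V\cap u^\perp,z,r')$. That copy sees the same clock and the labels $(P_uw_t,c_t)$, where $P_u$ is the orthogonal projection onto $V\cap u^\perp$. A test begun in round $s'$ *stops* after the first round $t$ with
> $$\sum_{i=s'}^t(c_i)_+>M^{k-1}\big(r'+\Lambda(\tau_t-\tau_{s'})\big).$$
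> 3. Before playing each round $t>s$, check the following conditions in order. If either holds, begin a new phase in round $t$.
>    - If all tests have stopped, the phase is *completed*. Let $\mathcal F$ be the set of $\Lambda$-Lipschitz $V$-valued maps consistent on its rounds. The new center is a minimizer over $z\in Z$ of
>    $$\mathrm{score}(z)=\max_{u\in U}\ \sup_{F\in\mathcal F}\ \langle u,F(z,s)\rangle,$$
>    and the new radius is $r/2+\Lambda(\tau_t-\tau_s)$.
>    - Otherwise, if $\tau_t-\tau_s>\beta r$, the phase *expires*. The center is unchanged, and the new radius is $r+\Lambda(\tau_t-\tau_s)$.

Such nets exist by the standard volume bounds $|Z|\le(1+6/\beta)^p$ and $|U|\le(1+2/\epsilon)^k$. Scores take values in $[-\infty,\infty]$, so the algorithm is defined for arbitrary labels. Every round $t$ played in a phase satisfies $\tau_t-\tau_s\le\beta r$.

We first show that the tracker stays near its starting point, whether or not the labels are consistent with any map.

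**Lemma 5.** Run $\mathrm{Track}(V,o,r)$ on arbitrary labels, and let $R=r+\Lambda(\tau_t-\tau_1)$. Then $\|\theta_t-o\|\le6R$. Moreover, in a phase of radius $\rho$, the test $(z,u)$ plays within $426\Lambda\beta\rho$ of $z$, and hence within $4\rho$ of the center of the phase.

*Proof of Lemma 5.* We use induction on $k$, the case $k=0$ being trivial. By the inductive hypothesis, a test plays within
$$
6(70\Lambda\beta\rho+\Lambda\beta\rho)=426\Lambda\beta\rho\le\rho
$$
of $z$. This proves the second claim.

Let round $t$ belong to phase $m$, and let $r_j$ and $s_j$ be the radius and first round of phase $j$. Summing the radius updates gives
$$
r_m+\frac12\sum_{j<m\text{ completed}}r_j=r+\Lambda(\tau_{s_m}-\tau_1)\le R. \tag{3}
$$
The center moves only after a completed phase $j$, and then by at most $3r_j$. Hence $\|\theta_t-o\|\le4r_m+3\sum_{j<m\text{ completed}}r_j\le6R$. $\square$

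The tracker has the following guarantee.

**Lemma 6.** Run $\mathrm{Track}(V,o,r)$ for $T$ rounds. Suppose some admissible $\Phi$ is consistent on these rounds and satisfies $\|\Phi(o,1)\|\le r$. Then
$$
\sum_{t=1}^T(c_t)_+\le M^k\big(r+\Lambda(\tau_T-\tau_1)\big).
$$

### 4.3 Technical Lemma: Eliminating One Dimension

We prove Lemma 6 by induction on $k$. The main step is to justify the halving of the radius.

**Lemma 7.** Let $k\ge1$ and assume Lemma 6 in dimension $k-1$. Consider a completed phase with rounds $J$, first round $s$, center $o$ and radius $r$. Suppose $\Phi$ is admissible and consistent on $J$, with $\|\Phi(o,s)\|\le r$. Then the new center $o'$ satisfies $\|\Phi(o',s)\|\le r/2$.

*Proof of Lemma 7.* Since $|U|\ge2$, the phase has at least two rounds, so $\zeta\le\beta r$. By Lemma 4, there is $\theta^*\in B(o,2r)$ with $\|\Phi(\theta^*,s)\|\le\beta r$. We will prove that
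$$
\|F(\theta^*,s)\|<r/4\quad\text{for all }F\in\mathcal F. \tag{4}
$$
Given (4), a net point within $\beta r$ of $\theta^*$ has score at most $r/4+\Lambda\beta r\le r/3$. Since $\Phi\in\mathcal F$ and $U$ is an $\epsilon$-net, it follows that
$$
(1-\epsilon)\|\Phi(o',s)\|\le\mathrm{score}(o')\le r/3,
$$
which proves the lemma.

Suppose that some $F\in\mathcal F$ violates (4). The set $\mathcal F$ is convex, so after mixing $F$ with $\Phi$ we may assume that $\|F(\theta^*,s)\|=r/4$. We exhibit a test that could not have stopped.

*Step 1: Choosing the test.* Pick $u\in U$ with $\|F(\theta^*,s)-ru/4\|\le\epsilon r/4$. By Lemma 4, there is $\theta^-$ with
$$
\|\Phi(\theta^-,s)+\epsilon ru\|\le\beta r\quad\text{and}\quad\|\theta^--\theta^*\|\le2(\epsilon+\beta)r\le3\epsilon r .
$$
Since $\theta^-\in B(o,3r)$, we can pick $z\in Z$ within $\beta r$ of $\theta^-$. Put
$$
\Omega=B(z,426\Lambda\beta r)\times J .
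$$
By Lemma 5, the test $(z,u)$ plays only in $\Omega$.

Every point of $\Omega$ is within $427\Lambda\beta r$ of $(\theta^-,s)$, and $428\Lambda^2\beta\le\epsilon$. Therefore, on $\Omega$,
$$
\|\Phi+\epsilon ru\|\le\epsilon r\quad\text{and}\quad\|F-ru/4\|\le(3\Lambda+5/4)\epsilon r .
$$
Let $D=F-\Phi$. Since $\|\Phi\|\le2\epsilon r$ on $\Omega$ and $\Lambda\ge4$, we have $\|D-ru/4\|\le4\Lambda\epsilon r$ there. Writing $P=P_u$, we conclude that on $\Omega$,
$$
a:=-\langle u,\Phi\rangle\in[0,2\epsilon r],\qquad b:=\langle u,D\rangle\ge r/8,\qquad\|PD\|\le4\Lambda\epsilon r. \tag{5}
$$

*Step 2: Canceling the coordinate along $u$.* On $\Omega$, define
$$
\lambda=a/b\in[0,16\epsilon]\quad\text{and}\quad\Phi'=(1-\lambda)\Phi+\lambda F .
$$
Then $\langle u,\Phi'\rangle=-a+\lambda b=0$. So $\Phi'$ takes values in $V'=V\cap u^\perp$, and
$$
\Phi'=P\Phi+W_0,\qquad\text{where } W_0=\lambda PD .
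$$
Both $\Phi$ and $F$ are consistent, and $\lambda\in[0,1]$. Hence every round $t$ of the test satisfies
$$
\langle Pw_t,\Phi'(\theta_t,t)\rangle=\langle w_t,\Phi'(\theta_t,t)\rangle\ge c_t. \tag{6}
$$

*Step 3: Checking admissibility.* The function $a$ is $\Lambda$-Lipschitz, while $b$ and $PD$ are $2\Lambda$-Lipschitz. For the values at two points of $\Omega$,
$$
\lambda_1-\lambda_2=\frac{(a_1-a_2)+\lambda_2(b_2-b_1)}{b_1}.
$$
By (5), $\lambda$ has Lipschitz constant at most $8(\Lambda+32\epsilon\Lambda)/r\le16\Lambda/r$. Hence the Lipschitz constant of $W_0$ is at most
$$
16\epsilon\cdot2\Lambda+\frac{16\Lambda}r\cdot4\Lambda\epsilon r\le72\Lambda^2\epsilon\le\frac1{4d}.
$$
Extend $W_0$ to $\mathbb R^p\times J$ by first projecting $\theta$ onto the ball that defines $\Omega$. This preserves the bound. Extend $\Phi'$ by the formula
$$
\Phi'=P\Psi+(PW+W_0),
$$
where $\Phi=\Psi+W$ as in Definition 4.

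The term in parentheses is $\frac{d-k+1}{4d}$-Lipschitz, and $P\Psi$ is $(\Lambda-1)$-Lipschitz. Each $P\Psi(\cdot,t)$ covers $V'$ with slack $\zeta/4$: to reach $x\in V'$ from $\theta$, apply the covering property of $\Psi$ with target $x+(I-P)\Psi(\theta,t)$. Thus $\Phi'$ is admissible for $V'$.

*Step 4: Applying the inductive hypothesis.* For every $t\in J$,
$$
\|\Phi'(z,t)\|\le\|P\Phi(\theta^-,s)\|+2\Lambda\beta r+\|W_0(z,t)\|\le\beta r+2\Lambda\beta r+64\Lambda\beta r\le r' .
$$
Together with (6), this verifies the hypotheses of Lemma 6 for the copy of the tracker in the test $(z,u)$. Its cost therefore never exceeded $M^{k-1}(r'+\Lambda(\tau_t-\tau_{s'}))$, so the test did not stop. This contradicts the completion of the phase. $\square$

*Proof of Lemma 6.* If $k=0$, consistency gives $c_t\le0$. Let $k\ge1$ and assume the lemma in dimension $k-1$. Let phases $j=1,\dots,m$ have centers $o_j$, radii $r_j$ and first rounds $s_j$. Put $R=r+\Lambda(\tau_T-\tau_1)$.

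Every phase satisfies $\|\Phi(o_j,s_j)\|\le r_j$. This holds for $j=1$ by assumption. It persists after an expired phase because $\Phi$ is $\Lambda$-Lipschitz, and after a completed phase by Lemma 7 and the same Lipschitz bound. By Lemma 5, a single round of phase $j$ therefore costs at most
$$
\|\Phi(\theta_t,t)\|\le r_j+\Lambda(4+\beta)r_j\le5\Lambda r_j .
$$

Each test, including an interrupted one, is within its budget before its last round. So a test in phase $j$ costs at most $M^{k-1}(r_j+\Lambda\Delta)+5\Lambda r_j$, where $\Delta$ is the clock time between its first and last rounds. The values $\Delta$ sum to at most $\tau_T-\tau_1$, and each phase has at most $N$ tests. Hence
$$
\sum_{t=1}^T(c_t)_+\le M^{k-1}\Big(R+6\Lambda N\sum_{j=1}^mr_j\Big).
$$

By (3), the last phase and the completed phases contribute at most $2R$ to $\sum_jr_j$. An expired phase has $r_j<(\tau_{s_{j+1}}-\tau_{s_j})/\beta$, so the remaining phases contribute at most $R/\beta$. Finally, $1+6\Lambda N(2+1/\beta)\le M$. $\square$

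### 4.4 Main Result: Tracking Through a Regular Map

**Theorem 8.** There is a tracking oracle with constant $K=13\Lambda^2M^d=(2d\kappa)^{O(d(p+d))}$.

*Proof of Theorem 8.* In the analysis, we replace $\psi$ by a Lipschitz map $\bar\psi$. If $\xi=0$, take $\bar\psi=\psi$. Otherwise, $\psi$ is $(\kappa+1)$-Lipschitz on a maximal $\xi$-separated subset of $\mathbb R^p$. Let $\bar\psi$ extend this restriction by Proposition 1. Every point is within $\xi$ of the subset, so
$$
\|\bar\psi(\theta)-\psi(\theta)\|\le2(\kappa+1)\xi\le\Lambda\xi\quad\text{for all }\theta .
$$
Applying the covering property of $\psi$ at $\theta$ with target $x+\psi(\theta)-\bar\psi(\theta)$ shows that $\bar\psi$ covers $\mathbb R^d$ with slack $\xi+2\Lambda\xi\le3\Lambda\xi$.

The oracle runs $\mathrm{Track}(\mathbb R^d,0,r+\Lambda\xi)$ with $\tau_1=0$ and
$$
\zeta=12\Lambda\xi,\qquad\tau_{t+1}=\tau_t+\|y_{t+1}-y_t\|+\zeta,\qquad c_t=b_t-\langle w_t,y_t\rangle-\Lambda\xi .
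$$
Fix any realized play of $T$ rounds and set $\Phi(\theta,t)=\bar\psi(\theta)-y_t$. This map is consistent, and $\|\Phi(0,1)\|\le r+\Lambda\xi$. Its Lipschitz constant is at most $\kappa+2\le\Lambda-1$, so it is admissible with $W=0$. By Lemma 6, the total violation is at most
$$
\Lambda\xi T+M^d\Big(r+\Lambda\xi+\Lambda\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|+12\Lambda^2\xi(T-1)\Big),
$$
which implies (2). $\square$

*Remark 2.* The maps in $\mathcal F$ are not required to have the covering property, and this is why $\mathcal F$ is convex. By Proposition 1, each supremum in Algorithm 1 is a second-order cone program in the values of $F$ at $(z,s)$ and at the points played during the phase. For fixed $p,d,\kappa$, the oracle solves $O(T)$ such programs, each of size $O(T^2)$.

## 5 Lower Bounds

In this section, we show that an exponential constant is unavoidable in Theorem 1, and that the theorem does not extend to general target sets. Both bounds allow randomized Learners, and both follow from hiding a cone.

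**Lemma 9.** Let $d\ge2$, and let $\mathcal C$ be the set of nonzero vectors at angle less than $\alpha<\pi/2$ from a fixed direction. Suppose a Learner plays $a_t\in\mathbb R^d$ and receives one fixed feedback vector whenever $Qa_t\notin\mathcal C$, where $Q$ is an unknown rotation. If $T\sin^{d-1}\alpha\le1$, then for some $Q$, with probability at least $1/2$, we have $Qa_t\notin\mathcal C$ for all $t\le T$.

*Proof of Lemma 9.* Draw $Q$ uniformly. For fixed $a\ne0$, the squared sine of the angle between $Qa$ and the axis of $\mathcal C$ has density proportional to $x^{(d-3)/2}(1-x)^{-1/2}$ on $(0,1)$. The second factor is increasing, so rescaling the integral shows that the mass of $(0,q)$ is at most $q^{(d-1)/2}$. By symmetry,
$$
\Pr(Qa\in\mathcal C)\le\tfrac12\sin^{d-1}\alpha .
$$
Fix the Learner's random seed, and consider the $T$ decisions it would make under constant feedback. These do not depend on $Q$, and the true play agrees with them until it first enters the cone. A union bound, followed by averaging over the seed and $Q$, proves the claim. $\square$

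### 5.1 The Constant is Exponential

**Theorem 10.** Let $d\ge2$, $m>0$ and $\kappa=(1+m)^2$. Suppose $T\le(1+m^2)^{(d-1)/2}$. For every Learner, there is a bijection $\psi$ satisfying (1), with $\psi(0)=0$, for which the GEQ error equals $L$ with probability at least $1/2$. This holds even if Nature always plays the same subgradient field of $L|x_1|$.

*Proof of Theorem 10.* Let $g(x)=Le_1$ if $x_1\ge0$, and $g(x)=-Le_1$ otherwise. This field is restorative with $h=0$. The shear
$$
\psi_0(\theta)=\theta+m\|\theta-\langle\theta,e_1\rangle e_1\|\,e_1
$$
and its inverse are $(1+m)$-Lipschitz. So $\psi(\theta)=(1+m)\psi_0(Q\theta)$ satisfies (1) for every rotation $Q$. The feedback is $Le_1$ unless $Q\theta_t$ is at angle less than $\alpha$ from $-e_1$, where $\sin^2\alpha=1/(1+m^2)$. Now apply Lemma 9. $\square$

Consequently, for each fixed $\kappa>1$, a guarantee of the form $CL/\sqrt T$ requires $C$ to be exponential in $d$.

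### 5.2 Separating GEQ from Blackwell Approachability

Consider a BA problem with actions $a\in\mathbb R^d$, bounded payoff $f(a,b)$ and compact convex target $S$. The identity is a halfspace oracle for this problem if
$$
\langle a,f(a,b)\rangle\le\max_{x\in S}\langle a,x\rangle\quad\text{for all }a,b. \tag{7}
$$
In unknown coordinates, the Learner observes only $f(\psi(\theta_t),b_t)$.

If $S=\{x_0\}$, then (7) says exactly that the fields $x_0-f(\cdot,b)$ are restorative with $h=0$. By Theorem 1, a point can therefore be approached at rate $T^{-1/2}$. The situation is different for every target with interior.

**Theorem 11.** Let $d\ge2$, and let $S\subset\mathbb R^d$ be compact and convex with inradius $\rho>0$. There is a bounded payoff satisfying (7) with the following property. For every $T$ and every Learner, even one that knows $f$ and $S$, there are a rotation $\psi$ and a constant action $b$ of Nature such that, with probability at least $1/2$,
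$$
\mathrm{dist}\Big(\frac1T\sum_{t=1}^Tf(\psi(\theta_t),b),\,S\Big)\ge\frac\rho2\,T^{-2/(d-1)} .
$$

*Proof of Theorem 11.* Let $B(c,\rho)\subseteq S$ touch the boundary of $S$ at $c+\rho v$, where $\|v\|=1$. A supporting hyperplane of $S$ at that point also supports the ball, so its normal is $v$. For $b\in(0,1]$, define
$$
f(a,b)=\begin{cases}c+\rho(1+b)v&\text{if }(1+b)\langle a,v\rangle\le\|a\|,\\ c&\text{otherwise.}\end{cases}
$$
In both cases $\langle a,f(a,b)\rangle\le\langle a,c\rangle+\rho\|a\|$, which gives (7).

Take $b=\frac12T^{-2/(d-1)}$. The second case occurs only in a cone whose half-angle satisfies $\sin^2\alpha=1-(1+b)^{-2}\le2b$. By Lemma 9, for some rotation, with probability at least $1/2$ all $T$ payoffs equal $c+\rho(1+b)v$. This point is at distance $\rho b$ from $S$. $\square$

For $d\ge6$, this rate is strictly slower than $T^{-1/2}$. There is no conflict with Lee et al. (2026), whose reduction from BA to GEQ calls the halfspace oracle in every round.

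## 6 Discussion

We showed that the optimal GEQ exponent survives an unknown quasi-isometric change of coordinates, and that the fast rate survives an unknown bi-Lipschitz one. For approachability of convex bodies, even a rotation causes a curse of dimensionality in the exponent. The proof suggests a reason for the difference. With a point target, each observation is a convex constraint on $\psi$, so consistent maps can be mixed. For a general target, the constraint (7) is not convex in $a$.

The constants in our general algorithm are far too large for practical use, and their true order remains open. For large $\kappa$, they lie between $\kappa^{\Omega(d)}$ and $(2d\kappa)^{O(d^2)}$. It would also be interesting to determine the exponent for targets that are neither points nor full-dimensional.

## A Linear Coordinates

The exponential constant in Theorem 10 is due to nonlinearity. For linear maps, a cutting-plane method in the space of matrices suffices. We use two classical facts.

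**Proposition 2 (Grünbaum, 1960).** A closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

**Proposition 3 (Chebyshev).** If $q$ is a real polynomial of degree at most $d$ and $0<s\le1$, then $|q(1)|\le(4/s)^d\max_{[0,s]}|q|$.

**Theorem 12.** Suppose Assumption 1 holds with $\psi(\theta)=A\theta$, where $A$ is an unknown $d\times d$ matrix with singular values in $[1,\kappa]$. Then there is a deterministic strategy such that, for all $T\ge1$,
$$
\frac{\|G_T\|}T\le L\sqrt{\frac5T}+O\Big(\frac{L\,(d^3\log(2d\kappa)+d^2\log T)}T\Big),
$$
where the implied constant is absolute.

*Proof of Theorem 12.* Maintain a convex body $\mathcal K$ of matrices, initially the operator-norm ball of radius $2\kappa$. Let $C$ be its centroid and let $s=1/(2d^2)$. Choose $\hat A$ to maximize $|\det|$ over $(1-s)C+s\mathcal K$, and play $\theta_t=\hat A^{-1}y_t$ with $y_t=-(H/L)G_{t-1}$. Call round $t$ a *mistake* if $\langle v_t,y_t\rangle<-2LH$. After a mistake, intersect $\mathcal K$ with the halfspace
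$$
\{X:\langle v_t,(X-\hat A)\theta_t\rangle\ge0\}.
$$

Since $\langle v_t,A\theta_t\rangle\ge-LH$, the matrix $A$ is never removed. Proposition 3, applied to $q(x)=\det((1-x)C+xA)$, gives $|\det\hat A|\ge(s/4)^d$. The least singular value of $\hat A$ is therefore at least $\sigma=(16d^2\kappa)^{-d}$. So $\theta_t$ is well defined, and $\|\theta_t\|\le HT/\sigma$ for $t\le T$. Every $X$ with $\|X-A\|_{\mathrm{op}}\le\sigma/T$ then satisfies $\langle v_t,X\theta_t\rangle\ge-2LH$ and survives all $T$ rounds.

Consider a mistake, and write $\hat A=(1-s)C+sX_0$ with $X_0\in\mathcal K$. Up to a null set, the removed part of $\mathcal K$ contains
$$
(1-s)\{X\in\mathcal K:\langle v_t,(X-C)\theta_t\rangle\le0\}+sX_0 .
$$
By Proposition 2, this is at least a $(1-s)^{d^2}/e\ge1/(2e)$ fraction of the volume. Comparing with the volume of the surviving ball, the number of mistakes is
$$
m\le2e\,d^2\log(2\kappa T/\sigma).
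$$

A mistake increases $\|G_t\|$ by at most $L$. Any other round has $\langle v_t,G_{t-1}\rangle\le2L^2$, and so increases $\|G_t\|^2$ by at most $5L^2$. By induction on the rounds, $\|G_T\|\le L\sqrt{5T}+Lm$. $\square$
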